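\documentclass[amsmath,amssymb,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{The likelihood of an extensive-rank signal spectrum without outliers:\\
optimal detection and asymptotic equivalence with a Gaussian field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large data matrices are often modeled as noise plus a signal whose rank is proportional to the dimension. The limiting spectrum of such data is known. To say exactly what the data reveal about the signal spectrum, however, one needs the likelihood, which is a full-rank spherical integral. We determine likelihood ratios for real i.i.d.\ Gaussian noise of known variance and aspect ratio bounded away from zero and one. The signals are bounded and may have any rank, but they must stay a fixed margin away from producing outliers, and the number of singular values in each bulk is prescribed. Uniformly over such signals we prove that: (1) the total variation distance between the laws of the data singular values under any two signals is $\erf(d/\sqrt8)+o(1)$, where $d^2$ is an explicit Dirichlet energy; (2) as long as $d$ is at most a small power of the dimension, the log-likelihood ratio is asymptotically a linear spectral statistic; (3) observing all singular values is asymptotically equivalent, globally and in Le Cam's sense, to observing an explicit Gaussian field. As applications we find the exact detectability of one spike buried in an extensive background, and we show that for equal subcritical spikes the additive and multiplicative spiked models begin to differ when the rank reaches the square root of the dimension.
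\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Anyone who inspects the singular values of a large data matrix faces the same questions. Which features of the spectrum are due to the signal? Could a different signal have produced the same data? Is there information in the fine positions of the singular values that a histogram would miss? These are questions about the likelihood.

For signals of finite rank they have been answered. Below the threshold at which an outlier appears \cite{BBP}, the log-likelihood ratio against pure noise is asymptotically a Gaussian linear statistic of the spectrum, and its variance determines the power of the best test \cite{OMH,JO}. Related results hold under structured priors \cite{EKJ,BM}.

Landau, Mel and Ganguli \cite{LMG} showed that finite-rank predictions fail numerically already at moderate rank. They studied instead the \emph{extensive spike model}, in which the rank is proportional to the dimension. There the signal singular values interact, and transitions in the data spectrum no longer mark a detectability threshold for the singular vectors. They named the detectability of spikes as a question on which the extensive theory should bear, and they compared the additive model numerically with the multiplicative (spiked covariance) model.

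In this work we develop the likelihood theory at extensive rank, for Gaussian noise and signals that produce no outliers. The outcome has a simple description. The counting function of the signal spectrum acts as the boundary condition of a Gaussian free field on the upper half-plane. The noise hides a bounded region next to the boundary, and the data reveal the field outside that region. The visible region is the range of the subordination function that governs the singular vector overlaps in \cite{LMG}. We assume no smoothness of the signal spectrum, and the two signals being compared may differ in every singular value.

Section~\ref{sec:mot} explains why existing methods do not reach this regime. Section~\ref{sec:pre} introduces the visible region and the distance $d$. Section~\ref{sec:main} states the two main theorems and outlines their derivation, and Section~\ref{sec:app} gives two applications. Section~\ref{sec:disc} discusses related work and limitations. The theorems are proved in the appendices.

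\section{A Motivation: The Likelihood Beyond Finite Rank}\label{sec:mot}

Let $Y$ be a real $N_1\times N_2$ signal matrix, and put $c=N_1/N_2$ and $N=N_1+N_2$. The data are
\begin{equation}
R=Y+X,\qquad X_{ij}\ \text{i.i.d.}\ \mathcal N(0,1/N_2).
\end{equation}
Let $P_Y$ be the law of the singular values $\hat s_1,\dots,\hat s_{N_1}$ of $R$. It depends only on the eigenvalues $y_1,\dots,y_{N_1}$ of $YY^T$. If the singular vectors of $Y$ are independent and Haar distributed, the $\hat s_k$ are sufficient, so our results then apply to the whole matrix $R$. For a second signal $\tilde Y$,
\begin{equation}\label{eq:LR}
\frac{dP_{\tilde Y}}{dP_Y}
=e^{-\frac{N_2}{2}\sum_a(\tilde y_a-y_a)}\,
\frac{\E_{O_1,O_2}\exp(N_2\operatorname{Tr}R^TO_1\tilde YO_2^T)}
{\E_{O_1,O_2}\exp(N_2\operatorname{Tr}R^TO_1YO_2^T)},
\end{equation}
where $O_1,O_2$ are Haar orthogonal.

When $Y=0$ and $\tilde Y$ has rank one, the spherical integral reduces to a single contour integral. If $\tilde y_1<\sqrt c$, the logarithm of \eqref{eq:LR} is asymptotically Gaussian with variance $-\frac12\log(1-\tilde y_1^2/c)$ \cite{JO}. At extensive rank the logarithm of each integral is of order $N^2$, and large deviation theory evaluates it up to $o(N^2)$ \cite{GH}. We need the difference of the two logarithms up to $o(1)$. We will obtain it without evaluating either integral.

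\section{Mathematical Preliminaries}\label{sec:pre}

Let $\mu=N_1^{-1}\sum_a\delta_{y_a}$ and $g(w)=\int(w-y)^{-1}d\mu(y)$. Define
\begin{equation}
a(w,w')=\int\frac{d\mu(y)}{(w-y)(w'-y)},\qquad
B(w,w')=\int\frac{cy\,d\mu(y)}{(w-y)(w'-y)},\qquad
A=ca\,(cww'a+1-c).
\end{equation}
Put $\Lambda_\pm(w)=B(w,\bar w)\pm\sqrt{A(w,\bar w)}$ and $\Lambda=\Lambda_Y=\Lambda_+$, with $\Lambda=\infty$ at the points $y_a$. For a noise variance $t/N_2$ with $0\le t\le1$, let
\begin{equation}
\Phi_t(w)=w(1+ctg(w))^2+t(1-c)(1+ctg(w)),\qquad
\Omega_t=\{t\Lambda<1\},\qquad H_t=\Omega_t\cap\Cp .
\end{equation}
The map $\Phi_t$ sends $H_t$ conformally onto the upper half-plane $\Cp$ (Lemma~\ref{lem:flow}). Its inverse $\omega=\Phi_1^{-1}$ is the subordination function of \cite{DS}, which is the product $\zeta_1\zeta_2$ in the notation of \cite{LMG}. We call $H_1$ the \emph{visible region}. For $Y=0$ one has $\Lambda(w)=\sqrt c/|w|$, so the condition $\Lambda>1$ extends the subcritical condition $|w|<\sqrt c$ of the finite-rank theory.

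\medskip\noindent\textbf{The class of signals.}
Fix $\delta\in(0,1/2)$ and assume $\delta\le c\le1-\delta$. Let $I_1,\dots,I_{N_1}\subset[0,1/\delta]$ be closed intervals with union $S$. We denote by $\cY$ the set of signals whose squared singular values can be listed with $y_a\in I_a$, and for which
\begin{equation}\label{eq:buried}
\Lambda_Y(w)\ge1+\delta\quad\text{for all }w\in\mathbb C\text{ with }\dist(w,S)\le\delta .
\end{equation}
Every $o(1)$ in the theorems is uniform over $c$, the intervals and the signals, for fixed $\delta$ and $\gamma$.

Condition \eqref{eq:buried} says that all allowed positions are buried in a bulk. Since $\Lambda\ge\sqrt{c(1-c)a(w,\bar w)}$, it holds for small $\delta$ in the following cases.
\begin{itemize}
\item All signals of any rank with $\|Y\|_{op}^2\le L$, where $L<\sqrt{c(1-c)}$ is fixed.
\item The extensive spike model $\mu=(1-b)\delta_0+b\delta_{s^2}$ with $0<b<1$, at any point of its phase diagram, with short intervals around $0$ and $s^2$.
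\end{itemize}
If in the second case $\Lambda>1$ on $[0,s^2]$, that is, strictly inside the connected phase, one may take every $I_a=[0,s^2]$.

\medskip\noindent\textbf{The distance.}
For open $U\subset\Cp$ let $\cD(U)$ be the completion of $C_c^\infty(U)$ in the norm $\|\phi\|_\nabla^2=\frac1{2\pi}\int|\nabla\phi|^2$. The Green function of $\Cp$ is $\Gamma(w,w')=\log(|w-\bar w'|/|w-w'|)$. For $Y,\tilde Y\in\cY$ put
\begin{equation}
f(w)=\sum_a\log\frac{w-\tilde y_a}{w-y_a}.
\end{equation}
This function is holomorphic off $S$, real on $\mathbb R\setminus S$, and zero at infinity. Its imaginary part is the harmonic extension of $\pi$ times the difference of the two counting functions. We define
\begin{equation}\label{eq:d}
d(Y,\tilde Y)=\min\{\|\phi\|_\nabla:\ \phi\in\cD(\Cp),\ \phi=\im f\text{ on }H_1\},
\end{equation}
where $H_1$ is the visible region of $Y$. Multiplying $\im f$ by a cutoff shows that
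\begin{equation}\label{eq:dsup}
d(Y,\tilde Y)\le C\sup\{|f(w)|:\dist(w,S)\ge\delta/2\}.
\end{equation}
If $H_1$ is replaced by $\{w\in\Cp:|w|>\rho\}$ with $\rho>\max S$, a Fourier expansion evaluates the squared minimum as
\begin{equation}\label{eq:disc}
\sum_{j\ge1}\frac{p_j^2}{2j\rho^{2j}},\qquad p_j=\sum_a(\tilde y_a^j-y_a^j).
\end{equation}
With $Y=0$, $\rho=\sqrt c$ and one spike, this is the variance quoted in Section~\ref{sec:mot}.

\section{The Likelihood of an Extensive-Rank Spectrum}\label{sec:main}

In both theorems $\gamma>0$ is any constant that is small enough in terms of $\delta$.

\subsection{Likelihood Ratios and Optimal Tests}

\begin{theorem}\label{thm:LR}
Let $Y,\tilde Y\in\cY$ and $d=d(Y,\tilde Y)$.

(a) If $d\le N^\gamma$, there is a smooth function $\varphi$ such that the centered statistic $\cL=\sum_k\varphi(\hat s_k)-\E_Y\sum_k\varphi(\hat s_k)$ satisfies
\begin{equation}\label{eq:main}
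\int\bigl|dP_{\tilde Y}-e^{\cL-d^2/2}\,dP_Y\bigr|=o(1).
\end{equation}
Under $P_Y$, it can be coupled with an $\mathcal N(0,d^2)$ variable so that their difference tends to zero in probability.

(b) With no restriction on $d$,
\begin{equation}\label{eq:TV}
\TV(P_Y,P_{\tilde Y})=\erf\bigl(d/\sqrt8\bigr)+o(1).
\end{equation}
\end{theorem}

The smallest sum of the two error probabilities, over all tests based on the singular values, is therefore $1-\erf(d/\sqrt8)+o(1)$.

\subsection{Equivalence with a Gaussian Field}

Write $Q_\eta=\{x:\im x\ge\eta,\ |x|\le1/\eta\}$, and consider the smoothed counting function of the data,
\begin{equation}
h(x)=\sum_k\arg(x-\hat s_k^2),\qquad m_Y(x)=\E_Yh(x),\qquad x\in\Cp .
\end{equation}
Let $\mathfrak h_Y$ be the centered Gaussian field on $\Cp$ with covariance
\begin{equation}\label{eq:cov}
\E\,\mathfrak h_Y(x)\mathfrak h_Y(x')=\Gamma(\omega(x),\omega(x'))-\Gamma(x,x').
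\end{equation}
In the coordinate $w=\omega(x)$, this is the harmonic extension into $H_1$ of a Gaussian free field on $\Cp$ \cite{Sheffield}. Put $\eta=N^{-48\gamma}$, let $\xi$ be an independent white noise on $Q_\eta$, and let $\mathcal G_Y$ be the law of
\begin{equation}
Z=m_Y+\mathfrak h_Y+\eta^2\xi\qquad\text{on }Q_\eta .
\end{equation}
The small white noise prevents one from reading $Y$ off the covariance of the field.

\begin{theorem}\label{thm:LeCam}
The experiments $(P_Y)_{Y\in\cY}$ and $(\mathcal G_Y)_{Y\in\cY}$ are asymptotically equivalent. That is, there are Markov kernels $T_1,T_2$, not depending on $Y$, with
\begin{equation}
\sup_{Y\in\cY}\TV(T_1P_Y,\mathcal G_Y)=o(1),\qquad
\sup_{Y\in\cY}\TV(T_2\mathcal G_Y,P_Y)=o(1).
\end{equation}
\end{theorem}

Every decision problem on $\cY$ with bounded loss thus has the same Bayes and minimax risks in the two experiments, up to $o(1)$. In particular, once the spectrum is known at resolution $\eta$, its finer structure carries no further information about the signal.

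\subsection{Outline of the Derivation}

We add the noise gradually, so that the singular values follow a diffusion driven by a white noise $W$. Along the curves $t\mapsto\Phi_t(w)$, the counting function responds to $W$ almost linearly, with covariance \eqref{eq:cov}. Hence there is a deterministic shift $v$ of the noise, of norm close to $d$, that has the same effect on the visible counting function as replacing $Y$ by $\tilde Y$.

We then run two flows together, one from $Y$ with noise $W+v$ and one from $\tilde Y$ with noise $W$. A second shift, of vanishing norm, removes the discrepancy that accumulates while the two spectra are still far apart. Near the final time the smoothed counting functions agree. Eigenvalue repulsion then forces the two vectors of singular values to within $o(N^{-1/2})$ of each other, with a polynomial margin, and the remaining noise erases this difference.

So $P_{\tilde Y}$ is close to the law obtained from $P_Y$ by the Cameron--Martin tilt $e^{W(v)-\|v\|^2/2}$. Because $v$ has nearly minimal norm, $W(v)$ is close to a linear statistic of the final spectrum. This gives Theorem~\ref{thm:LR}. It holds on neighborhoods large enough to be found by a crude preliminary estimate, and Theorem~\ref{thm:LeCam} follows.

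\section{Detectability in Spiked Models}\label{sec:app}

\subsection{One Spike in an Extensive Background}

\begin{corollary}
Suppose that $Y,\tilde Y\in\cY$ differ in one squared singular value, which moves within its interval from $y$ to $\tilde y>y$. Let $U$ be the component of $\{\Lambda_Y>1\}\cap\Cp$ bordering $[y,\tilde y]$. Let $\psi:U\to\Cp$ be a conformal bijection that is finite on $[y,\tilde y]$. Then $P_Y$ and $P_{\tilde Y}$ are mutually contiguous, and \eqref{eq:TV} holds with
\begin{equation}\label{eq:spike}
d^2=\frac12\log\frac{(\psi(\tilde y)-\psi(y))^2}{\psi'(y)\psi'(\tilde y)(\tilde y-y)^2}.
\end{equation}
\end{corollary}

Taking $y=0$ adds a spike. All the other signal singular values affect its detectability only through the shape of $U$.

\begin{proof}
By \eqref{eq:dsup}, $d$ is bounded, so Theorem~\ref{thm:LR}(a) and Le Cam's first lemma give contiguity.

The set $\{\Lambda\le1\}\cap\Cp$ is the closure in $\Cp$ of the connected unbounded set $H_1$ (see the proof of Lemma~\ref{lem:prop}). Thus $U$ is simply connected. Its boundary is piecewise analytic, and $\psi$ extends across $[y,\tilde y]$ by reflection. Let
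\[
F=f-\log\frac{\psi-\psi(\tilde y)}{\psi-\psi(y)},
\]
which is holomorphic across $[y,\tilde y]$ and real there. Define $\phi=\im F$ on $U$ and $\phi=\im f$ elsewhere. Then $\phi\in\cD(\Cp)$, and $\phi$ is harmonic on $\{\Lambda>1\}\cap\Cp$, so it is the minimizer in \eqref{eq:d}.

Now write $\phi=\im f-(\im f-\phi)$. The first term is harmonic in $\Cp$, and so is orthogonal to $\phi$. The second is supported in $U$, equals $\pi$ on $(y,\tilde y)$, and vanishes on the rest of $\partial U$. Green's identity gives $\int|\nabla\phi|^2=\pi\int_y^{\tilde y}F'=\pi(F(\tilde y)-F(y))$, which is \eqref{eq:spike}.
\end{proof}

\subsection{Additive Versus Multiplicative Noise}

The multiplicative model considered in \cite{LMG} is $R_{mult}=(YY^T+I)^{1/2}X$.

\begin{corollary}
Let $Y$ have $K$ nonzero singular values, all equal to a fixed $s$. Suppose that $N_1/N_2\to c\in(0,1)$, that $q=s^4/c<1$, and that $K^2/N_2\to\tau\in[0,\infty)$. Then the total variation distance between the singular values of $Y+X$ and those of $R_{mult}$ tends to $\erf(d/\sqrt8)$, where
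\begin{equation}
d^2=\frac{\tau^2q^2(1+2q)}{4(1-q)^4}.
\end{equation}
\end{corollary}

\begin{proof}
The matrix $R_{mult}$ has the law of $\tilde Y+X$ with $\tilde Y=sU_1X'$. Here $U_1$ holds the left singular vectors of $Y$, and $X'$ is an independent $K\times N_2$ matrix of $\mathcal N(0,1/N_2)$ entries. The nonzero $\tilde y_a$ are the eigenvalues of $s^2X'X'^T$. In probability,
\[
\max_a|\tilde y_a-s^2|\to0,\qquad \sum_a(\tilde y_a-s^2)\to0,\qquad \sum_a(\tilde y_a-s^2)^2\to\tau s^4 .
\]
Hence $f(w)\to-\tau s^4/(2(w-s^2)^2)$ uniformly away from $s^2$.

Since $K=o(N)$, the atom at zero puts $Y$ and all typical $\tilde Y$ in one class $\cY$, with $I_a=[0,s^2+\delta]$. By \eqref{eq:dsup} and \eqref{eq:TV}, all typical $\tilde Y$ give the same law up to $o(1)$, so we may fix one of them. The visible region lies between the exteriors of the half-discs of radii $\sqrt c\pm o(1)$. Now \eqref{eq:disc}, with $p_j\to\tau s^{2j}j(j-1)/2$, gives $d^2\to\frac{\tau^2}8\sum_jj(j-1)^2q^j$, which is the stated value.
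\end{proof}

\section{Discussion}\label{sec:disc}

The closest earlier results are the likelihood ratio limits of Onatski, Moreira and Hallin \cite{OMH} and of Johnstone and Onatski \cite{JO}, which test a finite-rank alternative against pure noise. For a general background in the covariance model, Dobriban \cite{Dobriban} found the best test for weak spikes among linear spectral statistics. In the additive model, Theorem~\ref{thm:LR} shows that such statistics are optimal among all tests based on the spectrum, including for alternatives that change extensively many singular values.

Gaussian fluctuations of linear statistics in this model are known \cite{BNY}, and upper bounds for recovering a spectrum from Hermitian Gaussian noise appear in \cite{Maida}. A central limit theorem does not show that the remaining degrees of freedom are uninformative. That is the main content of Theorem~\ref{thm:LeCam}, which plays for these spectra the role that \cite{BL,Nussbaum} play for regression and density estimation.

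Several ingredients come from other work. Coupling two eigenvalue flows through a common noise is a standard tool for local universality \cite{BEYY,Bourgade}, and our use of characteristics follows \cite{HL}. The link between Hadamard's variational formula and the free field is developed in \cite{HN}, and the field is coupled with log-gases in \cite{KK}. Passing from local to global approximations through a preliminary estimate goes back to Le Cam \cite{LeCam}.

Our results do not cover outliers, critical spikes, nearly square matrices, or noise that is non-Gaussian or of unknown variance. In the disconnected phase, and at the splitting transition, the number of singular values in each bulk is held fixed. The proof uses compactness and gives no rate of convergence.

\appendix

\section{The Deterministic Flow}

Throughout the appendices we use the scales
\begin{equation}
M=N^\gamma,\qquad r=M^{-7},\qquad \ell=M^{-24},\qquad \eta=\ell^2 .
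\end{equation}
To prove a uniform $o(1)$ bound it suffices to prove it along a subsequence of every sequence of instances. Constants $C$ may depend on $\delta$, $\gamma$ and that subsequence. Exponents denoted $P$ are absolute. A tilde marks objects built from $\tilde Y$.

\begin{lemma}\label{lem:flow}
Let $\mu$ be a probability measure on $[0,1/\delta]$, and let $0\le t\le1$.

(a) Off the support of $\mu$,
\begin{equation}\label{eq:im}
\im\Phi_t(w)=\im w\,(1-t\Lambda(w))(1-t\Lambda_-(w)).
\end{equation}
The map $\Phi_t:H_t\to\Cp$ is a conformal bijection, and $|\Phi_t(w)-w|\le C$ on $H_t$.

(b) The formula $g_t(\Phi_t(w))=g(w)/(1+ctg(w))$ defines the Stieltjes transform of a probability measure $\mu_t$ on $[0,C]$. Along $x_t=\Phi_t(w)$, as long as $w\in H_t$, the height $\im x_t$ decreases and
\begin{equation}\label{eq:char}
\dot x_t=1-c+2cx_tg_t(x_t),\qquad \frac{d}{dt}g_t(x_t)=-cg_t(x_t)^2 .
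\end{equation}

(c) If $\dist(w,\supp\mu)\ge\delta$ and $\theta=1-t\Lambda(w)>0$, then $\dist(\Phi_t(w),\supp\mu_t)\ge\theta^3/C$.
\end{lemma}

\begin{proof}
(a) Using $g(w)=w'a-B/c$ and $g(w')=wa-B/c$, one computes
\begin{equation}\label{eq:dd}
\frac{\Phi_t(w)-\Phi_t(w')}{w-w'}=(1-tB(w,w'))^2-t^2A(w,w').
\end{equation}
Taking $w'=\bar w$ gives \eqref{eq:im}. By Cauchy--Schwarz, $|B|+\sqrt{|A|}\le\sqrt{\Lambda(w)\Lambda(w')}$. So for $w,w'\in\Omega_t$,
\begin{equation}\label{eq:inj}
|\Phi_t(w)-\Phi_t(w')|\ge\bigl(1-t\sqrt{\Lambda(w)\Lambda(w')}\bigr)^2|w-w'|,
\end{equation}
and $\Phi_t$ is injective on $\Omega_t$. Next, $\Lambda\ge c\int(y+|w|)|w-y|^{-2}d\mu\ge c|g|$. Thus $|ctg|<1$ on $\Omega_t$, and together with $g=O(1/w)$ this gives $|\Phi_t(w)-w|\le C$. Since $|\Lambda_-|\le\Lambda$, we have $0<\im\Phi_t\le2\im w\,(1-t\Lambda)$ on $H_t$. Hence $\Phi_t:H_t\to\Cp$ is proper, and therefore onto.

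(b) From $1/g_t=1/g+ct$ we get $\im g_t<0$, and $xg_t(x)\to1$ at infinity. Differentiating the definitions gives \eqref{eq:char}. Also
\[
c\,\im(x_tg_t)=-\im w\,\bigl[B(1-tB)+tA\bigr]_{w'=\bar w}\le0 .
\]
These properties characterize Stieltjes transforms of probability measures on $[0,\infty)$, and they show that $\im x_t$ decreases. The support is bounded because $g_t$ extends holomorphically to a fixed neighborhood of infinity.

(c) The function $\Lambda$ is $C$-Lipschitz at distance at least $\delta/2$ from $\supp\mu$. So $1-t\Lambda\ge\theta/2$ on a disc of radius $\theta/C$ about $w$. By \eqref{eq:inj}, its image contains a disc of radius $\theta^3/C$ about $\Phi_t(w)$. The formula in (b) extends $g_t$ holomorphically to that disc, with real values on the real axis.
\end{proof}

Let $q_t(p)$, $0<p<1$, be the square root of the $p$-quantile of $\mu_t$. Define
\begin{equation}
k(x,s)=-\frac{2\sqrt c\,s}{x-s^2},\qquad k_w(t,p)=\im k(\Phi_t(w),q_t(p)).
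\end{equation}
For functions of $(t,p)$, norms and inner products refer to $L^2([0,1]^2)$. The Green function of $H_t$ is $\Gamma_t(w,w')=\Gamma(\Phi_t(w),\Phi_t(w'))$.

\begin{lemma}\label{lem:shift}
Let $0\le t'<t''\le1$. For $w,w'\in H_{t''}$,
\begin{equation}\label{eq:had}
\int_{t'}^{t''}\!\!\int_0^1k_wk_{w'}\,dp\,dt=\Gamma_{t'}(w,w')-\Gamma_{t''}(w,w').
\end{equation}
If $\phi\in\cD(H_{t'})$ is harmonic in $H_{t''}$, there is $v$ supported on $t\in[t',t'']$, depending linearly on $\phi$, such that $\|v\|\le\|\phi\|_\nabla$ and $\langle v,k_w\rangle=\phi(w)$ for all $w\in H_{t''}$.
\end{lemma}

\begin{proof}
By \eqref{eq:char}, $\frac d{dt}\log(x_t-x_t')=-\frac12\int k(x_t,q_t)k(x_t',q_t)\,dp$. The same holds with $\bar x_t'$ in place of $x_t'$. Subtracting and taking real parts gives \eqref{eq:had}.

The right side of \eqref{eq:had} is the reproducing kernel of the subspace of $\cD(H_{t'})$ of functions harmonic in $H_{t''}$. Hence $|\sum_j\alpha_j\phi(w_j)|\le\|\phi\|_\nabla\|\sum_j\alpha_jk_{w_j}1_{[t',t'']}\|$ for all finite sums. The Riesz theorem supplies $v$.
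\end{proof}

\section{The Optimal Shift}

Let $\bar h_Y(x)=N_1\int\arg(x-y)\,d\mu_1(y)$, and let $\|\cdot\|_0$ be the norm of $L^2(Q_{1/\log N})$. We first show that smallness in the visible region extends a fixed distance into the hidden one.

\begin{lemma}\label{lem:prop}
Fix $0<\alpha<1/2$. Consider a sequence of pairs $Y,\tilde Y\in\cY$ with $d(Y,\tilde Y)\le N^\alpha$ or $\|\bar h_Y-\bar h_{\tilde Y}\|_0\le N^\alpha$. Along a subsequence, $\mu$ and $\tilde\mu$ have the same weak limit, and for some fixed $t_0<1$,
\begin{equation}\label{eq:fbound}
|f|+|f'|\le N^{2\alpha}\quad\text{on }\Omega_{t_0}.
\end{equation}
\end{lemma}

\begin{proof}
Pass to a subsequence on which $c,\mu,\tilde\mu$ converge and $S$ converges in the Hausdorff metric. Mark limits by a star.

\emph{Step 1: $|f'|\le CN^\alpha$ on each compact subset of $H_1^*$.} Under the first hypothesis, Lemma~\ref{lem:shift} gives $|\im f(w)|\le d\,\|k_w\|\le CN^\alpha$ on such sets, and the gradient bound follows by harmonicity.

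Under the second hypothesis, $N_1|g_1-\tilde g_1|\le CN^\alpha$ on compact subsets of $\Cp$. The definitions give
\[
\omega(x)=x(1-cg_1)^2-(1-c)(1-cg_1),\qquad g(\omega(x))=\frac{g_1}{1-cg_1},\qquad |1-cg_1|\ge\tfrac12 .
\]
So $\omega-\tilde\omega$ and $g\circ\omega-\tilde g\circ\tilde\omega$ are $O(N^{\alpha-1})$ there. The claim follows since $f'=N_1(\tilde g-g)$. In either case $\mu^*=\tilde\mu^*$.

\emph{Step 2: the set $E=\{w:\dist(w,S^*)\ge\delta,\ \Lambda^*(w)\le1\}$ is the closure of $H_1^*$ together with its reflection.} By \eqref{eq:buried}, $H_1^*\subset E$. Conversely, let $w\in E$ with $\im w\ge0$. If $\Lambda^*(w)<1$, then $w$ is in the closure by continuity. Suppose $\Lambda^*(w)=1$. If $w$ is not real, the nonconstant harmonic function $\im\Phi_1^*$ vanishes at $w$. If $w$ is real, the derivative of $\Phi_1^*$ vanishes at $w$ by \eqref{eq:dd}. In both cases $\im\Phi_1^*>0$ at points of $\Cp$ arbitrarily near $w$. Since $\Lambda_-^*(w)<1$, these points lie in $H_1^*$ by \eqref{eq:im}.

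\emph{Step 3.} The functions $\log|f'|/\log N$ are subharmonic and uniformly bounded above near $E$. Their regularized upper limit is therefore subharmonic (possibly $-\infty$), and it is at most $\alpha$ on $H_1^*$. A connected open set is non-thin at every point of its closure \cite[Thm.~3.8.3]{Ransford}. So the same bound holds on $E$.

By Hartogs' lemma, $|f'|\le N^{3\alpha/2}$ on a fixed neighborhood of any bounded part of $E$. The maximum principle for $w^2f'(w)$ handles a neighborhood of infinity. Integrating from infinity gives \eqref{eq:fbound} on a fixed connected neighborhood of $E\cup\{\infty\}$. By \eqref{eq:buried} and compactness, this neighborhood contains $\Omega_{t_0}$ for $t_0$ near $1$ and $N$ large.
\end{proof}

We take $t_0$ so close to $1$ that $t_0>1/(1+\delta)$ and $\Lambda_-\le1-1/C$ on $\Omega_{t_0}$. This is possible because $\Lambda-\Lambda_-\ge2\sqrt{c(1-c)a}$ is bounded below on bounded sets, and $\Lambda\to0$ at infinity. In particular $\Omega_{t_0}$ lies at distance more than $\delta$ from $S$.

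Fix $t_0<t_1<t_2<1$. Let $\chi$ be a smooth function of $\Lambda(w)$ that equals $1$ on $\Omega_{t_2}$ and is supported in $\Omega_{t_1}$. Its first two derivatives are bounded by $C$. Using $\chi\im f$ in \eqref{eq:d} shows that, under either hypothesis of Lemma~\ref{lem:prop},
\begin{equation}\label{eq:dclose}
d(Y,\tilde Y)\le CN^{2\alpha}.
\end{equation}

\begin{lemma}\label{lem:opt}
Suppose $d\le M$, and pass to the subsequence above with $\alpha=\gamma$. There are $v$ supported on $t\le1-r$, and a signed measure $\nu$ on $\omega(Q_{2\eta})$ of total variation at most $CM^2$, such that with $k_\nu=\int k_w\,d\nu(w)$,
\begin{equation}
\langle v,k_w\rangle=\im f(w)\ \text{ on }H_{1-r},\qquad
\|v-k_\nu\|^2+\bigl|\|v\|^2-d^2\bigr|\le CM^{-3}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\chi\im f=\Gamma\sigma$, where $\sigma=-\Delta(\chi\im f)/2\pi$. The density $\sigma$ is bounded by $CM^2$ and supported in the bounded set $J=\Cp\setminus H_{t_2}$. Let
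\[
D=\{w\in\Cp:(1-r)\Lambda>1\}\ \subset\ O=\Cp\setminus\omega(Q_{2\eta}),
\]
with Green functions $\Gamma_D\le\Gamma_O$, extended by zero. Put $e_D=\iint(\Gamma-\Gamma_D)\,d\sigma\,d\sigma$, and define $e_O$ likewise.

The function $\Gamma\sigma-\Gamma_D\sigma$ equals $\im f$ on $H_{1-r}$ and has squared norm $e_D$. So $d^2\le e_D$, and Lemma~\ref{lem:shift} gives $v$ with $\|v\|^2\le e_D$.

Let $\nu$ be the balayage of $\sigma$ onto $\omega(Q_{2\eta})$, so that $\Gamma\nu=\Gamma\sigma-\Gamma_O\sigma$. Its total variation is at most that of $\sigma$, and
\[
\langle v,k_\nu\rangle=\int\im f\,d\nu=\|\Gamma\nu\|_\nabla^2=e_O .
\]
By \eqref{eq:had} and positive definiteness of $\Gamma_1$, we have $\|k_\nu\|^2\le e_O$. Cauchy--Schwarz now gives $e_O\le\|v\|^2$. Pairing $\Gamma\nu$ with the minimizer in \eqref{eq:d} gives $e_O\le d^2$. Expanding the square gives $\|v-k_\nu\|^2\le e_D-e_O$. It remains to show that $e_D-e_O\le CM^4r$.

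Let $u(w)=\int_J\Gamma_O(w,z)\,d^2z$. By the strong Markov property of planar Brownian motion,
\[
e_D-e_O\le CM^4\sup_{\partial D\cap\Cp}u .
\]
The function $u$ is bounded, and $u\le C\im w$ because $\Gamma(w,z)\le2\im w/|w-z|$. It is harmonic in $V=\{w\in H_{t_2}:\im\Phi_1(w)<2\eta\}$. We claim that $u\le C(3\eta-\im\Phi_1)$ on $\partial V$.
\begin{itemize}
\item On the real axis, $u=\im\Phi_1=0$.
\item Where $\Lambda=1/t_2$, formula \eqref{eq:im} gives $-\im\Phi_1\ge\im w/C$.
\item Where $\im\Phi_1=2\eta$, we have $w\in H_1$. Either $w\in\omega(Q_{2\eta})$ and $u=0$, or $|w|$ is large and $\im w\le C\eta$.
\end{itemize}
By the maximum principle the claim holds throughout $V$. On $\partial D\cap\Cp\subset V$ we have $|\im\Phi_1|\le Cr$, so $u\le Cr$ there.
\end{proof}

\section{Linearizing the Singular Value Flow}

Let $W$ be white noise on $[0,1]^2$, and let $B_i(t)=\sqrt{N_1}\,W([0,t]\times(\frac{i-1}{N_1},\frac i{N_1}])$. The increasingly ordered singular values of $Y$ plus a Brownian matrix of entry variance $t/N_2$ have the law of the solution of
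\begin{equation}\label{eq:sde}
ds_i=\frac{dB_i}{\sqrt{N_2}}+\frac1{2N_2}\Bigl[\frac{N_2-N_1}{s_i}+\sum_{j\ne i}\Bigl(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Bigr)\Bigr]dt .
\end{equation}
This equation has a unique strong solution, without collisions for $t>0$, even from a degenerate starting point \cite{Bru,GM}.

We also drive \eqref{eq:sde} by $W+u$, where $u$ is adapted and $\|u\|\le3M$. This is well defined by Girsanov's theorem. The drift is the gradient of a concave function. So solutions $s$ and $\tilde s$ driven by $W+u$ and $W$ satisfy
\begin{equation}\label{eq:contr}
|s(t)-\tilde s(t)|\le|s(0)-\tilde s(0)|+\|u\|/\sqrt{N_2}
\end{equation}
in Euclidean norm.

Put $s_t(p)=s_{\lceil N_1p\rceil}(t)$, and define
\[
L_t(x)=\sum_i\log(x-s_i(t)^2),\qquad \bar L_t(x)=N_1\int\log(x-y)\,d\mu_t(y),\qquad \mathcal E_t=L_t-\bar L_t .
\]
Here $\mu_t$, and the curves $x_t=\Phi_t(w)$, always belong to $Y$. Primes denote derivatives in $x$. An event is \emph{very likely} if it fails with probability at most $C\exp(-N^\kappa)$.

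\begin{lemma}\label{lem:lin}
There is an absolute $\kappa>0$ such that the following holds for small $\gamma$. Start the flow from $Y$ and let $\mathcal T=[0,1]$. Alternatively, start it from $\tilde Y$, assume \eqref{eq:fbound} with $\alpha=\gamma$, and let $\mathcal T=[t_0,1]$. Then very likely, for all $t\in\mathcal T$ and $x_t\in Q_{\eta/2}$,
\begin{equation}\label{eq:weak}
|\mathcal E_t'(x_t)|\le2N^{1/4},\qquad\int_0^1\min(1,|s_t(p)-q_t(p)|)\,dp\le N^{-8\kappa},
\end{equation}
and
\begin{equation}\label{eq:lin}
\mathcal E_t(x_t)=\mathcal E_0(w)+\int_0^t\!\!\int k(x_\tau,s_\tau)\,d(W+u)-\frac14\int_0^t\!\!\int k(x_\tau,s_\tau)^2dp\,d\tau+O(N^{-1/3}).
\end{equation}
Moreover, for any given polynomial number of points $w$, replacing $s_\tau$ by $q_\tau$ for $\tau\in\mathcal T$ very likely changes these integrals by $O(N^{-2\kappa})$.
\end{lemma}

\begin{proof}
It\^o's formula and symmetrization of the double sum give, at fixed $x$,
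\[
dL=-\Bigl[(1-c)L'+\frac{x}{N_2}L'^2\Bigr]dt+d\Sigma,\qquad
d\Sigma=\int k(x,s_t)\,d(W+u)-\frac14\int k(x,s_t)^2dp\,dt .
\]
By \eqref{eq:char}, $\bar L$ solves the same equation with $\Sigma=0$. Along $x_t$ we therefore have
\begin{equation}\label{eq:E}
d\mathcal E=-\frac{x_t}{N_2}\mathcal E'^2dt+d\Sigma,\qquad
d\mathcal E'=-\frac1{N_2}\bigl[2(xL')'-\mathcal E'\bigr]\mathcal E'dt+d\Sigma'.
\end{equation}

Let $\eta_*=N^{-40\kappa}$, and follow a curve ending in $Q_{\eta_*/2}$ at a time in $\mathcal T$. At earlier times it has $\im x_\tau\ge\eta_*/2$ and $|x_\tau|\le C/\eta_*$. Hence $k$ and its first derivatives are bounded by $\eta_*^{-P}$, uniformly in $s$. Also $|\mathcal E_0'(w)|\le M^2$. For small $\kappa$ and $\gamma$, the exponential martingale inequality gives $|\mathcal E'_0|+\sup|\int d\Sigma'|\le N^{1/6}$, except with probability $\exp(-N^{1/4})$.

To bound the coefficient in \eqref{eq:E}, note that
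\[
|(xL')'|\le\sum_i\frac{s_i^2}{|x-s_i^2|^2}=-\frac{\im(xL')}{\im x}.
\]
While $|\mathcal E'|\le N^{1/4}$, this and \eqref{eq:char} bound the coefficient of $\mathcal E'$ by $1-\frac d{d\tau}\log\im x_\tau$. Gronwall's inequality gives $|\mathcal E'|\le C\eta_*^{-2}N^{1/6}<N^{1/4}$, so this bound is never violated. A union bound over an $N^{-10}$-net of starting points proves the first part of \eqref{eq:weak} on $Q_{\eta_*}$, and at all earlier times along the same curves. The first equation of \eqref{eq:E} then gives \eqref{eq:lin}.

Integrating $\im\mathcal E_t'$ along $\im x=\eta_*$ shows that the empirical law of the $s_i^2$ is within L\'evy distance $C\eta_*^{1/2}$ of $\mu_t$. Since $\mu_t$ has bounded support, the quantile integral in \eqref{eq:weak} is at most $C\eta_*^{1/4}\le N^{-8\kappa}$.

Finally, replacing $s_\tau$ by $q_\tau$ changes the martingale by one whose bracket is at most $\eta^{-P}N^{-8\kappa}$. It changes the other terms by at most $CM\eta^{-P}N^{-4\kappa}$. The last claim follows from the exponential martingale inequality.
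\end{proof}

Apply the lemma to $Y$ with $u=0$ and $t=1$, and take imaginary parts. On a fine net, $h(x)$ equals a deterministic function plus $W(k_{\omega(x)})$, up to $O(N^{-2\kappa})$. All these functions very likely have gradient at most $N^2$, so the estimate extends to $Q_\eta$. Since $0\le h\le\pi N$, taking expectations identifies the deterministic function with $m_Y$ to the same accuracy. Thus, very likely,
\begin{equation}\label{eq:clt}
\sup_{x\in Q_\eta}\bigl|h(x)-m_Y(x)-W(k_{\omega(x)})\bigr|\le N^{-\kappa}.
\end{equation}
By \eqref{eq:had}, the field $W(k_{\omega(x)})$ has covariance \eqref{eq:cov}. On curves ending in $Q_{1/\log N}$ we have $|k|\le(\log N)^P$. So \eqref{eq:lin} also gives, with probability $1-o(1)$,
\begin{equation}\label{eq:pilot}
\|h-\bar h_Y\|_0\le(\log N)^P .
\end{equation}

\section{Coupling of Two Flows and Proof of Theorem~\ref{thm:LR}}

We use one external estimate.

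\medskip\noindent\textbf{Absence of outliers.}
\emph{There is $\kappa_1>0$ such that for all fixed $t_*>0$ and $p>0$, uniformly in $t\in[t_*,1]$ and $\|Y\|_{op}^2\le1/\delta$, the following holds with probability $1-O(N^{-p})$. Every $s_i(t)$ of the unshifted flow lies in $[1/C,C]$ and satisfies $\dist(s_i(t)^2,\supp\mu_t)\le N^{-\kappa_1}$.}

\medskip
The distance bound is Theorem~4.7 of \cite{AEKN}, applied to the Hermitianization after making $Y$ diagonal and padding with zero rows. The self-consistent law there is the symmetrized singular value law of $\mu_t$ plus an atom at zero, since both describe the limit for the signals $Y\otimes I_j$ as $j\to\infty$. Small singular values are excluded by a net argument: on the event that the operator norm is bounded, $\Pr(s_1(t)\le\epsilon)\le(C/\epsilon)^{N_1}(C\epsilon)^{N_2}$.

By \eqref{eq:contr} the statement also holds for shifted flows, if we take $\kappa_1<1/3$. We apply it on a time grid of mesh $N^{-10}$. The consequences drawn below extend to all times, because with high probability the singular values move by at most $N^{-3}$ between grid points.

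\begin{proposition}\label{prop:couple}
In the setting of Lemma~\ref{lem:opt}, the law at time $1$ of the flow from $Y$ driven by $W+v$ is within $o(1)$ of $P_{\tilde Y}$ in total variation.
\end{proposition}

\begin{proof}
Let $\tilde s$ be the flow from $\tilde Y$ driven by $W$. Let $s$ be the flow from $Y$ driven by $W+v+v_2$, where $v_2$ vanishes before $t_0$ and is chosen below. Since $\mu$ and $\tilde\mu$ have the same limit, \eqref{eq:contr} gives the deterministic bound
\begin{equation}\label{eq:W2}
\sup_t|s(t)-\tilde s(t)|^2=o(N).
\end{equation}

\emph{Step 1: removing the early discrepancy.} With probability $1-o(1)$, for all $t\le t_0$, every $s_i^2$ and $\tilde s_i^2$ is at distance at least $1/C$ from $\Phi_t(\Omega_{t_1})$. For $t$ below a small $t_*$ this follows from Weyl's inequality and $\Phi_t(w)=w+O(t)$. For $t_*\le t\le t_0$ it follows from the absence of outliers and Lemma~\ref{lem:flow}(c). In the case of $\tilde s$ we also use that $\tilde\Lambda-\Lambda$ and $\tilde\Phi_t-\Phi_t$ tend to zero uniformly on $\Omega_{t_1}$.

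Let $T$ be the first time this separation fails, capped at $t_0$. Define
\[
\Xi(w)=\chi(w)\,\im\int_0^T\!\!\int\Bigl\{[k(x_t,s_t)-k(x_t,\tilde s_t)]\,dW-\tfrac14[k(x_t,s_t)^2-k(x_t,\tilde s_t)^2]\,dp\,dt\Bigr\}.
\]
We have
\[
k(x,s)-k(x,\tilde s)=-\frac{2\sqrt c\,(s-\tilde s)(x+s\tilde s)}{(x-s^2)(x-\tilde s^2)}.
\]
Before time $T$, both integrands are therefore holomorphic on $\Omega_{t_1}$, real on the real axis, and $O(1/w)$ at infinity. Their imaginary parts, multiplied by $\chi$, lie in $\cD(H_{t_0})$ with norm at most $C|s_t(p)-\tilde s_t(p)|$. The It\^o isometry and \eqref{eq:W2} give $\E\|\Xi\|_\nabla^2=o(1)$.

The function $\Xi$ is harmonic on $H_{1-r}$. Lemma~\ref{lem:shift} gives $v_2$ supported on $[t_0,1-r]$ with $\langle v_2,k_w\rangle=-\Xi(w)$ on $H_{1-r}$ and $\|v_2\|\le\|\Xi\|_\nabla$. Set $v_2=0$ if $\|\Xi\|_\nabla>1$. Given the noise up to $t_0$, the shift $v_2$ is deterministic. It thus changes the law of $s$ by at most $\E\|v_2\|=o(1)$ in total variation. It suffices to compare $s(1)$ with $\tilde s(1)$.

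\emph{Step 2: the smoothed counting functions agree.} Let $h_t,\tilde h_t$ be the imaginary parts of $L_t$ for the two flows. Take $t\ge1-r$, and subtract the two instances of \eqref{eq:lin}. Up to $O(N^{-2\kappa})$, the contributions to $(h_t-\tilde h_t)(x_t)$ are as follows.
\begin{itemize}
\item The initial values give $-\im f(w)$.
\item The shifts give $\langle v+v_2,k_w\rangle=\im f(w)-\Xi(w)$.
\item The other integrals give $\Xi(w)$ on $[0,t_0]$. They cancel after $t_0$, where both flows may be replaced by $q_\tau$.
\end{itemize}
Use this on a fine net and extend by Lipschitz continuity. With probability $1-o(1)$,
\begin{equation}\label{eq:agree}
|h_t(x)-\tilde h_t(x)|\le N^{-\kappa}\qquad(1-r\le t\le1,\ x\in Q_\eta).
\end{equation}
We now work on this event and on the events of Lemma~\ref{lem:lin} and the absence of outliers, at times $t\in[1-r,1]$.

\emph{Step 3: $|s_i^2-\tilde s_i^2|\le\ell$ for every $i$.} Let $n(y)=\#\{j:s_j^2>y\}-\#\{j:\tilde s_j^2>y\}$. Let $\Pi$ be convolution with the Poisson kernel at height $\eta$. Then $(h_t-\tilde h_t)(y+ij\eta)=\pi\Pi^jn(y)$.

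If the claim fails, then $n\ge1$ or $n\le-1$ throughout an interval of length $\ell$. A rescaled smooth probability density $\beta$ on that interval has $|\int\beta n|\ge1$. On the other hand, expand $(1-\Pi)^j$ and use \eqref{eq:agree}. The Fourier multiplier of $1-\Pi$ is at most $\eta$ times the absolute frequency, so
\[
\Bigl|\int\beta n\Bigr|\le2^jN^{-\kappa}+\|(1-\Pi)^j\beta\|_2\|n\|_2\le2^jN^{-\kappa}+C_j(\eta/\ell)^j\ell^{-1/2}N .
\]
For large fixed $j$ this tends to zero, a contradiction.

\emph{Step 4: contraction.} Let $z_i=s_i^2+\mathrm i\ell$, $w=\Phi_t^{-1}(z_i)$ and $\theta=1-t\Lambda(w)$. For small $\gamma$, the point $z_i$ is within $2\ell$ of $\supp\mu_t$. So $\theta\le C\ell^{1/3}$ by Lemma~\ref{lem:flow}(c), and $\im w\ge\ell^{2/3}/C$ by \eqref{eq:im}. Therefore
\begin{equation}\label{eq:dense}
|\im g_t(z_i)|=\frac{a(w,\bar w)\im w}{|1+ctg(w)|^2}\ge\ell^{2/3}/C .
\end{equation}

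Put $e=s-\tilde s$. Define $p_{ij}$ as the difference quotient (or derivative, if $e_j=0$) for which $\arg(z_i-s_j^2)-\arg(z_i-\tilde s_j^2)=p_{ij}e_j$. By Step 3, $p_{ij}$ is positive and comparable to $\ell/|z_i-s_j^2|^2$. By \eqref{eq:dense}, \eqref{eq:weak} and \eqref{eq:agree},
\[
\sum_jp_{ij}\ge N\ell^{2/3}/C,\qquad\Bigl|\sum_jp_{ij}e_j\Bigr|\le N^{-\kappa}.
\]
Write $e_i\sum_jp_{ij}=\sum_jp_{ij}e_j+\sum_jp_{ij}(e_i-e_j)$. Cauchy--Schwarz and summation over $i$ give
\begin{equation}\label{eq:poinc}
|e|^2\le\frac{CN^{-2\kappa}}{N\ell^2}+\frac{C\ell^{1/3}}N\sum_{i,j}\frac{(e_i-e_j)^2}{|z_i-s_j^2|^2}.
\end{equation}

No shift acts after time $1-r$. Keeping only the terms $1/(s_i-s_j)$ of \eqref{eq:sde}, since the others contribute nonpositively, we find
\[
\frac d{dt}|e|^2\le-\frac1{N_2}\sum_{i<j}\frac{(e_i-e_j)^2}{(s_i-s_j)(\tilde s_i-\tilde s_j)}.
\]
By Step 3 each denominator is at most $C|z_i-s_j^2|^2$. So the last term of \eqref{eq:poinc} is at most $-C\ell^{1/3}\frac d{dt}|e|^2$. Since $r\ell^{-1/3}=M$, integration yields
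\[
|e(1-r/2)|^2\le\frac{CN^{-2\kappa}}{N\ell^2}+CN\exp(-M/C).
\]

\emph{Step 5.} Given the past at time $1-r/2$, the vectors $s(1)$ and $\tilde s(1)$ are distributed as the singular values of two diagonal matrices plus Gaussian noise of variance $r/(2N_2)$. The two matrices are at Frobenius distance $|e|$. The conditional laws are thus within $C|e|\sqrt{N/r}=o(1)$ in total variation, provided $\gamma$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LR}]
(a) Let $\cL=\int(h-m_Y)(\Phi_1(w))\,d\nu(w)$. This is a centered linear statistic with $|\varphi'|\le\eta^{-P}$. Realize it on the unshifted flow from $Y$. By \eqref{eq:clt}, very likely $\cL=W(k_\nu)+o(1)$.

By the Hoffman--Wielandt inequality and Gaussian concentration, $\E e^{2\cL}\le\exp(\eta^{-P})$, and the same bound holds for $W(k_\nu)$. For small $\gamma$, Cauchy--Schwarz then shows that the exceptional event contributes $o(1)$ to the expectations of $e^{\cL}$ and $e^{W(k_\nu)}$.

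Lemma~\ref{lem:opt} gives $\|k_\nu\|^2=d^2+o(1)$ and $\|k_\nu-v\|=o(1)$. Two Cameron--Martin densities differ in $L^1$ by at most the norm of the difference of their shifts. Hence
\begin{equation}\label{eq:L1}
\E\bigl|e^{\cL-d^2/2}-e^{W(v)-\|v\|^2/2}\bigr|=o(1).
\end{equation}
Weighting by the second exponential turns $W$ into $W+v$. Proposition~\ref{prop:couple} now gives \eqref{eq:main}. The coupling statement follows from $\cL=W(v)+o_P(1)$ and $\|v\|=d+o(1)$.

(b) If $d\le M$, then \eqref{eq:main} and \eqref{eq:L1} give
\[
\TV(P_Y,P_{\tilde Y})=\tfrac12\E\bigl|e^{W(v)-\|v\|^2/2}-1\bigr|+o(1)=\erf(d/\sqrt8)+o(1).
\]
If $d>M$, then \eqref{eq:dclose} with $\alpha=\gamma/4$ shows that $\|\bar h_Y-\bar h_{\tilde Y}\|_0>N^{\gamma/4}$ for large $N$. By \eqref{eq:pilot}, choosing whichever of $\bar h_Y,\bar h_{\tilde Y}$ is nearer to $h$ errs with probability $o(1)$. Both sides of \eqref{eq:TV} then tend to $1$.
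\end{proof}

\section{Proof of Theorem~\ref{thm:LeCam}}

Let $T_1$ map the singular values to $Z^*=h+\eta^2\xi$. Shifting $\xi$ by a function changes its law by at most the $L^2$ norm of that function. So \eqref{eq:clt} gives $\TV(T_1P_Y,\mathcal G_Y)\le CN^{-\kappa}\eta^{-3}+o(1)=o(1)$. It remains to regenerate the singular values from $Z^*$. Let $\mathcal J_Y$ be the joint law of the singular values and $Z^*$.

\emph{Local reconstruction.} Suppose $Y_0,Y\in\cY$ and $\|\bar h_{Y_0}-\bar h_Y\|_0\le N^{\gamma/4}$. By \eqref{eq:dclose}, $d=d(Y_0,Y)\le M$ for large $N$, so Theorem~\ref{thm:LR}(a) applies with base point $Y_0$.

Push $\nu$ forward by $\Phi_1$ and average it over discs of radius $\eta$. By the mean value property, $\cL=\langle\rho,h-m_{Y_0}\rangle$ for a function $\rho$ on $Q_\eta$ with $\|\rho\|_2\le CM^2/\eta$. Replacing $h$ by $Z^*$ adds to $\cL$ an independent Gaussian of variance $\eta^4\|\rho\|_2^2=o(1)$. Hence $\mathcal J_Y$ is within $o(1)$ of the measure
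\[
\exp\bigl(\langle\rho,Z^*-m_{Y_0}\rangle-d^2/2\bigr)\,\mathcal J_{Y_0}.
\]
This density depends only on $Z^*$. So the measure is unchanged if the singular values are redrawn from $\mathcal J_{Y_0}(\cdot\mid Z^*)$. Under $Y$, this redrawing therefore produces $P_Y$ up to $o(1)$.

\emph{A small net.} For $x\in Q_{1/\log N}$, the function $y\mapsto\arg(x-y)$ is analytic in a strip of width comparable to $1/\log N$. On $[0,C]$ it is within $N^{-2}$ of its Chebyshev expansion of degree $\lceil(\log N)^3\rceil$, whose coefficients are bounded. Round the corresponding Chebyshev moments of $\mu_1$ to precision $N^{-2}$, and pick one signal for each rounded value that occurs. This gives a set $\cY_0\subset\cY$ with $\log|\cY_0|\le(\log N)^5$, such that every $Y\in\cY$ has some $Y_0\in\cY_0$ with $\|\bar h_{Y_0}-\bar h_Y\|_0\le1$.

\emph{Choosing the base point.} Put $\lambda=N^{\gamma/5}$. Given $Z^*$, draw $Y_0\in\cY_0$ with probability proportional to
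\[
\exp\bigl\{\lambda^{-2}\bigl(\langle Z^*,\bar h_{Y_0}\rangle_0-\tfrac12\|\bar h_{Y_0}\|_0^2\bigr)\bigr\}.
\]
Let $Y$ be the true signal and write $u=\bar h_{Y_0}-\bar h_Y$. The weights are proportional to
\[
\exp\bigl\{\lambda^{-2}\bigl(\langle Z^*-\bar h_Y,u\rangle_0-\tfrac12\|u\|_0^2\bigr)\bigr\}.
\]
By \eqref{eq:pilot} and a Gaussian union bound, with probability $1-o(1)$ we have $|\langle Z^*-\bar h_Y,u\rangle_0|\le(\log N)^P\|u\|_0$ for all $Y_0\in\cY_0$.

On this event at least one weight is $1+o(1)$, and the points with $\|u\|_0>N^{\gamma/4}$ have total weight $o(1)$. For the remaining points, the random part of the exponent is at most $(\log N)^PN^{\gamma/4-2\gamma/5}=o(1)$. So the conditional law of $Y_0$ is within $o(1)$ of a deterministic law supported on $\{\|u\|_0\le N^{\gamma/4}\}$.

Up to $o(1)$ in total variation, $Y_0$ is thus independent of $Z^*$ and satisfies the hypothesis of the local reconstruction. Let $T_2$ draw $Y_0$ in this way, and then draw the singular values from $\mathcal J_{Y_0}(\cdot\mid Z^*)$. Then $\TV(T_2T_1P_Y,P_Y)=o(1)$, and hence $\TV(T_2\mathcal G_Y,P_Y)=o(1)$, uniformly over $\cY$. \qed

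\end{document}
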